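# The Exact Adaptability Gap under Joint Cost and Right-Hand-Side Uncertainty in Multi-stage Linear and Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-stage adaptive problems with nonnegative variables and costs. Costs and right-hand sides are drawn jointly from compact convex sets on an uncertainty network, and right-hand sides lie in the constraint cone. Bertsimas, Goyal and Sun showed that a policy depending only on the path through the network loses at most a factor $(1+\rho/s)^2$, where $s$ is the symmetry and $\rho$ the translation factor of the sets. We ask whether asymmetry must be paid for twice, and how much of it a given cone lets an adversary exploit.

For continuous variables we find the exact worst-case factor for every $s$ and $\rho$. It is at most $4(1+\rho/s)$, and equals $4/s$ when $\rho=1$. With integer recourse the known quadratic bound is tight. For continuous variables and a fixed proper cone $\mathcal K$, the worst-case factor over all uncertainty sets is $4\gamma(\mathcal K)$, where $\gamma$ is a self-dual measure of the asymmetry of the cone. Up to constants, $\gamma(\mathcal K)$ is the largest dimension of an orthant that approximately factors through $\mathcal K$. The factor is $8$ for second-order cones and $4n$ for $n\times n$ semidefinite cones. For $\ell_p$ and Schatten $p$-norm cones, its supremum over all dimensions is $(8+o(1))p/\ln p$ as $p\to\infty$.

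*Key words:* adaptive optimization; finite adaptability; Minkowski symmetry; conic optimization

## 1. Introduction.

In an adaptive, or adjustable, robust problem, later decisions may depend on the data revealed so far. Such problems are intractable in general (Ben-Tal et al. [1]), so it matters how much is lost by using simpler policies.

Bertsimas and Goyal [2] considered two-stage problems over symmetric sets in the nonnegative orthant. They showed that a static solution loses at most a factor two if the right-hand side is uncertain, and at most a factor four if the costs are uncertain too. Bertsimas, Goyal and Sun [5] extended this to general convex sets, conic constraints, and multi-stage problems on an uncertainty network. Their finitely adaptable policy assigns one decision to each partial path in the network. The two factors become $1+\rho/s$ and $(1+\rho/s)^2$. They proved the first tight for the stochastic problem, and gave no matching example for the second.

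Later work has mostly varied the model or the policy class. Static solutions under uncertain constraint coefficients are analyzed by Bertsimas and Goyal [3] and by Bertsimas, Goyal and Lu [4]. El Housni and Goyal [7] give lower bounds for piecewise static policies in that setting. Bertsimas et al. [6] bound the benefit of adaptability by comparing a coupled uncertainty set with a constraint-wise one. To our knowledge, the square in [5] is still the best guarantee in terms of $s$ and $\rho$ for jointly uncertain costs and right-hand sides.

That bound charges for the asymmetry of the set once to restore feasibility and once more to cover the costs. It also takes the same form for every cone. We ask what asymmetry really costs in this model, first for a given symmetry of the sets and then for a given cone. Both versions of the question have exact answers.

## 2. Models and preliminaries.

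### 2.1 The multi-stage model.

Let $\mathcal K\subset\mathbb R^m$, $m\ge2$, be a proper cone: closed, convex, pointed, and with nonempty interior. Its dual is $\mathcal K^*$. We write $v\succeq b$ if $v-b\in\mathcal K$, and $v\succeq R$ if this holds for all $b$ in a set $R$. The all-ones vector is $e$.

We use the network model of [5]. A finite layered directed graph has $T$ layers and a single root in the first layer. Each node $j$ in layer $k$ carries a nonempty compact convex set
$$\mathcal U_j\subset\mathcal K\times\mathbb R^{n_k}_+$$
of pairs $(b,d)$, consisting of a right-hand side and a cost vector. Let $R_j$ and $D_j$ be the projections of $\mathcal U_j$ onto these two components.

A scenario consists of a path $P=(j_1,\dots,j_T)$ from the root and a sequence $\omega=((b_k,d_k))_{k=1}^T$ with $(b_k,d_k)\in\mathcal U_{j_k}$. Prefixes of length $k$ are written $P[k]$ and $\omega[k]$. A fully adaptable policy chooses $x\ge0$ and $y_k=y_k(\omega[k],P[k])\ge0$ such that in every scenario
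$$Ax+\sum_{k=1}^TB_ky_k\succeq\sum_{k=1}^Tb_k. \tag{2.1}$$
Its cost is the supremum over scenarios of $c^\top x+\sum_kd_k^\top y_k$, where $c\ge0$. The matrices are arbitrary. We denote the infimum of this cost by $z_{\rm Adapt}$ and assume it is finite.

A *path policy* is one in which $y_k$ depends only on $P[k]$. These are the finitely adaptable policies of [5], and for two-stage problems ($T=1$) they are the static solutions. Their optimal value is $z_{\rm Path}$. When $z_{\rm Adapt}>0$, we call $z_{\rm Path}/z_{\rm Adapt}$ the *gap*.

Variables are continuous except in Section 5. Free variables of zero cost can be included by splitting them. The proof of the quadratic bound in [5] also relies on sign conditions of this kind.

### 2.2 Symmetry and translation factor.

For $u\in\mathcal U$, let $\operatorname{sym}(u,\mathcal U)$ be the largest $t\in[0,1]$ such that $u+t(u-w)\in\mathcal U$ for all $w\in\mathcal U$. Its maximum over $u$ is $\operatorname{sym}(\mathcal U)$, and a maximizer is a *point of symmetry*. The *translation factor* at $u$ is the least $t\ge0$ with $\mathcal U-(1-t)u\subset\mathcal K\times\mathbb R^{n_k}_+$.

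Let $s,\rho\in(0,1]$ and put
$$\tau=1+\rho/s.$$
In an *$(s,\rho)$-instance*, every $\mathcal U_j$ has symmetry at least $s$, and has translation factor at most $\rho$ at a point of symmetry $u_j$. In the order of the product cone we then have
$$(1-\rho)u_j\preceq w\preceq\tau u_j\qquad\text{for all }w\in\mathcal U_j. \tag{2.2}$$
The first inequality restates the assumption on $\rho$. The second, which is Lemma 2.4 of [5], follows by applying the first to $u_j+s(u_j-w)$.

### 2.3 The asymmetry of a cone.

Each $\pi\in\operatorname{int}\mathcal K^*$ determines a compact base $\mathcal B_\pi=\{b\in\mathcal K:\pi^\top b=1\}$. Define
$$g(\pi)=1+\frac1{\operatorname{sym}(\mathcal B_\pi)},\qquad \gamma(\mathcal K)=\sup_{\pi\in\operatorname{int}\mathcal K^*}g(\pi).$$
A base has dimension $m-1$, so its symmetry is at least $1/(m-1)$. Hence $2\le\gamma(\mathcal K)\le m$.

For a single base, $g(\pi)$ is known in quantum foundations as information storability. We use the following description of it.

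**Proposition 2.1** (Matsumoto and Kimura [10, (20), (23) and Theorem 1]). *For $\pi\in\operatorname{int}\mathcal K^*$,*
$$g(\pi)=\min\{\pi^\top v:v\succeq\mathcal B_\pi\}
=\sup\Big\{\sum_i\sigma_i^\top b_i:\ \sigma_i\in\mathcal K^*,\ \sum_i\sigma_i=\pi,\ b_i\in\mathcal B_\pi\Big\},$$
*where the supremum is over finite families.*

Let $v_\pi$ attain the minimum. Then $v_\pi\in\mathcal K$, and by homogeneity
$$b\preceq(\pi^\top b)\,v_\pi\qquad\text{for all }b\in\mathcal K. \tag{2.3}$$

## 3. Our contributions.

**Sets of given symmetry.** The largest gap of an $(s,\rho)$-instance with continuous variables is exactly
$$\Gamma(s,\rho)=\begin{cases}\dfrac{\tau}{1-\rho},&2\rho\le1-s,\\[3mm] \dfrac{4s\,\tau^2}{(1+s)^2},&2\rho\ge1-s.\end{cases} \tag{3.1}$$
This is strictly below $\tau^2$ whenever $s<1$. It never exceeds $4\tau$, and $\Gamma(s,1)=4/s$. For symmetric sets $\Gamma=\tau^2$, so the factor four of [2] is attained.

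For two-stage problems with only the costs uncertain, it is known that the minimax theorem removes the need to adapt (see, for example, [13]). Our upper bound extends that argument to networks and combines it with an interpolation between scenarios.

**Integer variables.** Integer first-stage variables increase the bound by at most a factor two. With integer recourse, the bound $\lceil\tau\rceil\tau$ of [5] is tight for every $s$ and $\rho$.

**A given cone.** Over all instances with continuous variables and cone $\mathcal K$, the supremum of the gap is $\gamma(\mathcal K)$ if costs are certain and $4\gamma(\mathcal K)$ otherwise. By comparison, the two symmetry bounds of [5] can reach $m+1$ and $(m+1)^2$ in every cone, as a full-dimensional simplex of right-hand sides with a vertex at the origin shows.

We prove that $\gamma$ is self-dual, and that it is large only if a large orthant approximately factors through the cone. Table 1 lists some values.

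| Cone | Certain costs | Uncertain costs |
|---|---|---|
| Polyhedral cone in $\mathbb R^m$ | $m$ | $4m$ |
| Second-order cone | $2$ | $8$ |
| Product of $r$ second-order cones | $2r$ | $8r$ |
| $n\times n$ positive semidefinite matrices | $n$ | $4n$ |
| $\ell_p$ or Schatten $p$-norm cones (supremum over dimensions, $p\to\infty$) | $(2+o(1))\,p/\ln p$ | $(8+o(1))\,p/\ln p$ |

Table 1: Worst-case gaps for continuous variables.

**Outline.** Section 4 proves (3.1), Section 5 treats integer variables, and Section 6 treats a fixed cone. The computation for norm cones is in the Appendix.

## 4. Uncertainty sets of given symmetry.

**Theorem 4.1.** *Every $(s,\rho)$-instance with continuous variables satisfies $z_{\rm Path}\le\Gamma(s,\rho)\,z_{\rm Adapt}$.*

The proof in [5] uses one scenario per node to dominate all right-hand sides and all costs. The next lemma shows that a scenario need only dominate one cost vector at a time.

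**Lemma 4.1.** *Let $\alpha,\beta\ge1$. Suppose that for every node $j$ and every $d\in D_j$ there is $(b',d')\in\mathcal U_j$ with*
$$\alpha b'\succeq R_j,\qquad\beta d'\ge d.$$
*Then $z_{\rm Path}\le\alpha\beta\,z_{\rm Adapt}$. If $\alpha$ is an integer, this remains true with integrality constraints on first-stage variables.*

*Proof.* Fix a feasible fully adaptable policy $(\hat x,\hat y)$ of finite cost $z$. Let $H$ be the set of nonempty prefixes of paths, and let $j(h)$ be the last node of $h\in H$. Let $Y$ be the convex set of families $y=(y_h)_{h\in H}$ for which $(\alpha\hat x,y)$ is a feasible path policy.

For a path $P$ and $\delta\in\prod_{h\in H}D_{j(h)}$, define the linear functional
$$L_{P,\delta}(y)=\sum_{k=1}^T\delta_{P[k]}^\top y_{P[k]}.$$
The convex hull $\Lambda$ of these functionals is compact. The cost of $(\alpha\hat x,y)$ is $\alpha c^\top\hat x+\max_{L\in\Lambda}L(y)$.

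First fix $\delta$. For each $h$, let $w_h=(b'_h,d'_h)\in\mathcal U_{j(h)}$ be the point that the hypothesis provides for $\delta_h$. For $h$ of length $k$, set
$$y^\delta_h=\alpha\,\hat y_k\big((w_{h[1]},\dots,w_{h[k]}),h\big).$$
Along any path $P$, the points $w_{P[k]}$ form a scenario. Multiplying (2.1) for this scenario by $\alpha$ and using $\alpha b'_h\succeq R_{j(h)}$ shows that $y^\delta\in Y$. Since $\delta_h\le\beta d'_h$, $\hat y\ge0$ and $c^\top\hat x\ge0$, we also have
$$\alpha c^\top\hat x+L_{P,\delta}(y^\delta)\le\alpha\beta z\qquad\text{for every }P. \tag{4.1}$$

Now take any $L\in\Lambda$, and write it as a finite convex combination $\sum_i\lambda_iL_{P_i,\delta^i}$ with positive weights. Let $\bar\delta_h$ be the $\lambda$-weighted average of the $\delta^i_h$ over those $i$ for which $h$ is a prefix of $P_i$. If there is no such $i$, let it be any point of $D_{j(h)}$. By convexity, $\bar\delta_h\in D_{j(h)}$.

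Comparing the coefficients of each $y_h$ gives $L=\sum_i\lambda_iL_{P_i,\bar\delta}$. Hence (4.1) yields $L(y^{\bar\delta})\le\alpha\beta z-\alpha c^\top\hat x$.

Both $Y$ and $\Lambda$ are convex, and $\Lambda$ is compact. The minimax theorem [12] therefore gives
$$\inf_{y\in Y}\max_{L\in\Lambda}L(y)=\max_{L\in\Lambda}\inf_{y\in Y}L(y)\le\alpha\beta z-\alpha c^\top\hat x .$$
Thus $z_{\rm Path}\le\alpha\beta z$. The first-stage decision is $\alpha\hat x$ throughout, which proves the last assertion. □

### 4.1 Proof of Theorem 4.1.

Fix a node $j$ and $d\in D_j$, and choose $b$ with $(b,d)\in\mathcal U_j$. For $t\in[0,1]$ with $t\rho<1$, put
$$(b',d')=(1-t)u_j+t\,(b,d)\in\mathcal U_j .$$
Write $u_j=(u^b_j,u^d_j)$. By (2.2),
$$b'\succeq(1-t\rho)u_j^b,\qquad \tau u_j^b\succeq R_j,\qquad d'\ge\Big(\frac{1-t}\tau+t\Big)d=\frac{1+t\rho/s}{\tau}\,d .$$
So Lemma 4.1 applies with
$$\alpha=\frac\tau{1-t\rho},\qquad\beta=\frac\tau{1+t\rho/s}. \tag{4.2}$$
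The function $\psi(t)=(1-t\rho)(1+t\rho/s)$ attains its maximum on $[0,1]$ at $t^*=\min\{1,(1-s)/(2\rho)\}$, and $t^*\rho<1$. Substituting gives $\alpha\beta=\tau^2/\psi(t^*)=\Gamma(s,\rho)$. □

### 4.2 Tightness of the bound.

**Theorem 4.2.** *For all $s,\rho\in(0,1]$ there is a two-stage instance over a nonnegative orthant whose uncertainty set has symmetry exactly $s$ and translation factor exactly $\rho$, and whose gap equals $\Gamma(s,\rho)$.*

We use a standard device for producing a set of prescribed symmetry, namely adding a shrunken reflection. The next lemma locates the point of symmetry of the result.

**Lemma 4.2.** *Let $W$ be a finite set of vectors containing $w_1,\dots,w_m$. Let $f_1,\dots,f_m$ be linear functionals with sum zero such that $f_i(w_i)=1$ and $-s<f_i(w)<1$ for $w\in W\setminus\{w_i\}$. Then $Q=\operatorname{conv}(W\cup-sW)$ has symmetry $s$, and the origin is its only point of symmetry.*

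*Proof.* For $w\in W$, the segment from $-sw$ to $w$ contains $0$ and $s^2w$. Hence $0\in Q$ and $-sQ\subset Q$. The minimum of $f_i$ on $Q$ is $-s$, and it is attained only at $-sw_i$. It follows that $\operatorname{sym}(0,Q)=s$.

Suppose $\operatorname{sym}(z,Q)\ge s$. Then $(1+s)z-sw_i\in Q$, so $f_i(z)\ge0$ for all $i$. These numbers sum to zero, so they all vanish. Thus $(1+s)z-sw_i$ minimizes $f_i$ on $Q$, which forces $z=0$. □

*Proof of Theorem 4.2.* Put $a=\rho/s$ and take $m>1+1/s$. Let $q_i\in\mathbb R^m$ have entry $1$ in position $i$ and $-1/(m-1)$ elsewhere. Let $W$ consist of
$$w_0=(-\rho e,\ ae),\qquad w_i=(aq_i,\ 0),\quad i=1,\dots,m,$$
and let $\mathcal U=(e,e)+\operatorname{conv}(W\cup-sW)$. There is no first-stage variable, and the constraint is $y\ge b$.

Lemma 4.2 applies with $f_i(b,d)=(b_i-e^\top b/m)/a$. So $\mathcal U$ has symmetry $s$ and unique point of symmetry $(e,e)$. All entries of vectors in $W\cup-sW$ lie in $[-\rho,a]$, and $-\rho$ occurs. Hence $\mathcal U$ is nonnegative and has translation factor $\rho$.

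Each $b_i$ has maximum $\tau$, and the largest cost vector is $\tau e$. Therefore $z_{\rm Path}=m\tau^2$.

Every point of $\mathcal U$ has the form $(e,e)+tw_0+\sum_{i\ge1}t_iw_i$ with $t\in[-s,1]$. Since $e^\top q_i=0$, the optimal response $y=b$ costs $m\psi(t)$. For $t\le0$ we have $\psi(t)\le1=\psi(0)$. Thus $z_{\rm Adapt}=m\psi(t^*)$, and the gap is $\Gamma(s,\rho)$. □

## 5. Integer variables.

Lemma 4.1 uses convexity of the recourse decisions. The next theorem shows that this cannot be avoided.

**Theorem 5.1.** *Let $s,\rho\in(0,1]$.*

*(i) If only first-stage variables are required to be integer, every $(s,\rho)$-instance satisfies $z_{\rm Path}\le2\Gamma(s,\rho)\,z_{\rm Adapt}$.*

*(ii) If recourse variables may be required to be integer, the supremum of the gap over $(s,\rho)$-instances is $\lceil\tau\rceil\tau$. It is approached by two-stage instances over orthants with symmetry exactly $s$ and translation factor exactly $\rho$.*

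*Proof.* For (i), replace $\alpha$ in (4.2) by $\lceil\alpha\rceil\le2\alpha$. The hypothesis of Lemma 4.1 still holds because $b'\in\mathcal K$.

The upper bound in (ii) is Theorem 8.3 of [5]. It follows from (2.2) by evaluating an adaptive policy at the points $u_j$ and multiplying it by $\lceil\tau\rceil$.

For the lower bound, let $r=\lceil\tau\rceil$ and fix $\kappa$ with $(r-1)/\tau<\kappa<1$. Take $N\ge r$, and take $m>1+1/s$ large enough that
$$\kappa\Big(1+\frac{\rho}{m-1}\Big)\le\frac{1+\kappa}2 .$$
The variables are $y_{il}\in\mathbb Z_+$ for $i\le m$ and $l\le N$. The constraints are $\sum_ly_{il}\ge b_i$.

With $a$ and $q_i$ as above, let $W$ consist of the vectors $w_i=(\kappa aq_i,0)$ and all vectors $(0,a\mathbf 1_S)$, where $S$ contains exactly $r$ positions in each row of the $m\times N$ array. Put
$$\mathcal U=(\kappa e,e)+\operatorname{conv}(W\cup-sW).$$
Lemma 4.2, with the earlier functionals divided by $\kappa$, shows that $\mathcal U$ has symmetry $s$ at the unique point $(\kappa e,e)$. As before, its translation factor is $\rho$.

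In a static solution, every row sum is at least $\lceil\kappa\tau\rceil=r$. By integrality, the $r$ largest entries of each row already sum to at least $r$. Some scenario gives all these entries the cost $\tau$. Hence $z_{\rm Path}\ge mr\tau$.

An adaptive policy can place $\lceil b_i\rceil\le r$ units on the cheapest entry of row $i$. That entry costs at most the row average, which is at most $1+ar/N$.

Write the deviation of the scenario from $(\kappa e,e)$ as a convex combination of $W\cup-sW$, and let $\lambda_i$ be the weight of $w_i$. Then
$$b_i\le\kappa\Big(1+a\lambda_i+\frac\rho{m-1}\Big)\le\frac{1+\kappa}2+a\lambda_i .$$
So at most $2a/(1-\kappa)$ rows have $b_i>1$, and
$$0<z_{\rm Adapt}\le\Big(1+\frac{ar}N\Big)\Big(m+\frac{2ar}{1-\kappa}\Big).$$
Letting $m,N\to\infty$ completes the proof. □

## 6. Arbitrary uncertainty sets in a given cone.

We return to continuous variables and drop all symmetry assumptions on the sets.

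**Theorem 6.1.** *Fix a proper cone $\mathcal K$. The supremum of the gap over all instances of the model in Section 2.1 is $4\gamma(\mathcal K)$. Over instances in which every $D_j$ is a single point, it is $\gamma(\mathcal K)$. Both suprema are approached by two-stage instances.*

The role of the point of symmetry is taken by the point in the next lemma. In the terms of [5, Section 6.3], the lemma bounds the conic analogue of the scaling bound uniformly over all sets.

**Lemma 6.1.** *Every nonempty compact convex set $R\subset\mathcal K$ contains a point $u$ with $\gamma(\mathcal K)\,u\succeq R$.*

*Proof.* Write $\gamma=\gamma(\mathcal K)$. The set $V=\{v:v\succeq R\}$ is nonempty, closed and convex, and $V+\mathcal K=V\subset\mathcal K$. Suppose it misses the compact convex set $\gamma R$. Then some $\pi$ satisfies
$$\gamma\max_{b\in R}\pi^\top b<\inf_{v\in V}\pi^\top v .$$
Since $V+\mathcal K=V$, we have $\pi\in\mathcal K^*$. Adding a small vector of $\operatorname{int}\mathcal K^*$ to $\pi$ changes the left side only slightly and does not decrease the right side. So we may assume $\pi\in\operatorname{int}\mathcal K^*$.

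Let $M=\max_{b\in R}\pi^\top b$. By (2.3), $Mv_\pi\in V$. But $\pi^\top(Mv_\pi)\le\gamma M$, a contradiction. □

*Proof of Theorem 6.1.* At node $j$, take $u\in R_j$ from Lemma 6.1, and choose $d^0$ with $(u,d^0)\in\mathcal U_j$. If costs are certain, Lemma 4.1 applies with $\alpha=\gamma$ and $\beta=1$.

In general, given $(b,d)\in\mathcal U_j$, let $(b',d')$ be the midpoint of $(b,d)$ and $(u,d^0)$. Then $b'\succeq u/2$ and $d'\ge d/2$. So Lemma 4.1 applies with $\alpha=2\gamma$ and $\beta=2$.

For the lower bounds, fix $\pi\in\operatorname{int}\mathcal K^*$. Choose a simplex containing $\mathcal B_\pi$ inside the hyperplane $\pi^\top b=1$, and let its vertices be the columns of $B$. Then $e^\top y=\pi^\top By$, and every point of $\mathcal K$ equals $By$ for some $y\ge0$. Consider the constraint $By\succeq b$ with each of the convex sets
$$\mathcal B_\pi\times\{e\}\qquad\text{and}\qquad\{((1-t)b,\ te):b\in\mathcal B_\pi,\ 0\le t\le1\}.$$
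In both cases $z_{\rm Path}=g(\pi)$ by Proposition 2.1. The adaptive values are $1$ and $\max_tt(1-t)=1/4$, respectively. Now take the supremum over $\pi$. □

### 6.1 Which cones have a large gap.

For $0<\varepsilon<1$, let $k_\varepsilon(\mathcal K)$ be the largest $k$ for which there are $b_1,\dots,b_k\in\mathcal K$ and $\sigma_1,\dots,\sigma_k\in\mathcal K^*$ with
$$\sigma_j^\top b_j=1,\qquad\sum_{i\ne j}\sigma_i^\top b_j\le\varepsilon\qquad(j=1,\dots,k). \tag{6.1}$$
These vectors define linear maps $\mathbb R^k_+\to\mathcal K\to\mathbb R^k_+$ whose composition is within $\varepsilon$ of the identity in the $\ell_1$ operator norm. Part (iii) below says that such approximate orthants account for the whole gap, up to a constant.

**Theorem 6.2.** *Let $\mathcal K$ be a proper cone.*

*(i) $\gamma(\mathcal K)$ is the least constant $C$ such that*
$$\Big(\sum_i\sqrt{\sigma_i^\top b_i}\Big)^2\le C\,\Big(\sum_i\sigma_i\Big)^{\!\top}\Big(\sum_ib_i\Big) \tag{6.2}$$
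*for all finite families $\sigma_i\in\mathcal K^*$, $b_i\in\mathcal K$.*

*(ii) $\gamma(\mathcal K^*)=\gamma(\mathcal K)$.*

*(iii) $k_\varepsilon(\mathcal K)/(1+\varepsilon)\le\gamma(\mathcal K)\le4k_\varepsilon(\mathcal K)/\varepsilon$ for $0<\varepsilon<1$.*

*Proof.* (i) We first prove (6.2) with $C=\gamma$. By continuity, we may assume that $\pi=\sum_i\sigma_i$ is interior to $\mathcal K^*$. By (2.3),
$$\sigma_i^\top b_i\le(\sigma_i^\top v_\pi)(\pi^\top b_i).$$
The Cauchy–Schwarz inequality then bounds the left side of (6.2) by $(\pi^\top v_\pi)\,\pi^\top\sum_ib_i$, and $\pi^\top v_\pi\le\gamma$.

Conversely, Proposition 2.1 provides $\pi$ and a family with $\sum_i\sigma_i=\pi$ and $b_i\in\mathcal B_\pi$, such that the numbers $\theta_i=\sigma_i^\top b_i$ have a sum $G$ arbitrarily close to $\gamma$. For the pairs $(\sigma_i,\theta_ib_i)$, inequality (6.2) reads $G^2\le CG$. Hence $C\ge\gamma$.

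(ii) Inequality (6.2) is symmetric in the two cones.

(iii) Applying (6.2) to a family satisfying (6.1) gives $k^2\le\gamma k(1+\varepsilon)$. This is the first inequality.

For the second, we use the standard method of random selection followed by deletion. Take the family from the converse in (i). Draw $N=\lceil\varepsilon G/2\rceil$ independent pairs $(\tilde\sigma_l,\tilde b_l)$, each equal to $(\sigma_i/\theta_i,b_i)$ with probability $\theta_i/G$. Then $\tilde\sigma_l^\top\tilde b_l=1$. For $l\ne l'$,
$$\mathbb E\big[\tilde\sigma_l^\top\tilde b_{l'}\mid\tilde b_{l'}\big]\le\pi^\top\tilde b_{l'}/G=1/G .$$
So each sum $\sum_{l\ne l'}\tilde\sigma_l^\top\tilde b_{l'}$ has mean at most $(N-1)/G<\varepsilon/2$. By Markov's inequality, it is at most $\varepsilon$ with probability at least $1/2$.

In some outcome this holds for at least $N/2$ indices $l'$. Keeping only those pairs gives a family satisfying (6.1). Thus $k_\varepsilon\ge\varepsilon G/4$, and we let $G\to\gamma$. □

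### 6.2 Examples: the gap for specific cones.

Let $\ell(\mathcal K)$ be the largest number of strict inclusions in a chain of nonempty faces of $\mathcal K$. Such chains are studied by Ito and Lourenço [9]. The upper bound below adapts the classical argument for analytic centers.

**Proposition 6.1.** *We have $\gamma(\mathcal K)\ge\ell(\mathcal K)$. If $F$ is a $\nu$-self-concordant barrier for $\mathcal K$, then $\gamma(\mathcal K)\le\nu$. More precisely, if a compact convex set $R\subset\mathcal K$ meets $\operatorname{int}\mathcal K$, then the minimizer $u$ of $F$ on $R$ satisfies $\nu u\succeq R$.*

*Proof.* Put $\gamma=1$ for a ray, in agreement with (6.2). For the lower bound, it suffices to show $\gamma(\mathcal K)\ge\gamma(\mathcal F)+1$ for each nonzero face $\mathcal F\ne\mathcal K$, regarded as a cone in its span.

Since $\mathcal K\cap\operatorname{span}\mathcal F=\mathcal F$, the restrictions of elements of $\mathcal K^*$ are dense in the dual of $\mathcal F$. By Theorem 6.2(i) and rescaling, there are therefore $\sigma_i\in\mathcal K^*$ and $b_i\in\mathcal F$ with
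$$\sum_i\sqrt{\sigma_i^\top b_i}=\Big(\sum_i\sigma_i\Big)^{\!\top}\Big(\sum_ib_i\Big)=G,$$
where $G$ is arbitrarily close to $\gamma(\mathcal F)$.

Choose a nonzero $\sigma_0\in\mathcal K^*$ vanishing on $\mathcal F$, and $b_0\in\mathcal K$ with $\sigma_0^\top b_0=1$. Add the pair $(M\sigma_0,b_0/M)$ to the family and let $M\to\infty$. Then (6.2) gives $(G+1)^2\le\gamma(\mathcal K)(G+1)$, as required.

For the upper bound, write $\|h\|_u^2=h^\top\nabla^2F(u)h$. We use three standard facts [11, Theorems 4.1.5, 4.1.7 and 4.2.4], valid for $u,w\in\operatorname{int}\mathcal K$:

- (a) If $\|h\|_u\le1$, then $u+h\in\mathcal K$.
- (b) $(\nabla F(w)-\nabla F(u))^\top(w-u)\ge\|w-u\|_u^2/(1+\|w-u\|_u)$.
- (c) $\nabla F(w)^\top(v-w)\le\nu$ for all $v\in\mathcal K$.

Put $\pi=-\nabla F(u)$ and let $b\in\mathcal K$. Fact (c) gives $\pi^\top u\le\nu$, and also $\nabla F(w)^\top b\le0$ for every interior $w$. Taking $w=u+tb$ in (b) and letting $t\to\infty$ gives $\|b\|_u\le\pi^\top b$. By (a), $b\preceq(\pi^\top b)u$.

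If $u$ minimizes $F$ on $R$, then $\pi^\top b\le\pi^\top u\le\nu$ for all $b\in R$. Hence $\nu u\succeq R$. Applying this to each base of $\mathcal K$ and using Proposition 2.1 gives $\gamma(\mathcal K)\le\nu$. □

The first four rows of Table 1 follow. A polyhedral cone has $\ell=m$. The second-order cone has $\ell=2$ and a barrier with $\nu=2$. The semidefinite cone has $\ell=n$ and the barrier $-\ln\det$, with $\nu=n$. Chain lengths and barrier parameters add over products.

The proposition also removes the semi-infinite conic constraints from the computation of a path policy. Suppose each $R_j$ meets $\operatorname{int}\mathcal K$, and let $u_j$ now minimize $F$ on $R_j$. Impose (2.1) only for the right-hand side $\nu\sum_ku_{j_k}$, once per path. The policies $y^\delta$ behind Theorem 6.1, with $\nu$ in place of $\gamma$, satisfy these constraints. Restricting $Y$ accordingly in Lemma 4.1 gives the factor $\nu$ for certain costs and $4\nu$ in general. As in [5], the number of paths may be exponential.

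Barriers give no dimension-free bound for $\ell_p$ cones with $p\ne2$. Indeed, a $\nu$-barrier places the unit ball between homothetic ellipsoids of ratio $\nu+2\sqrt\nu$ [11, Theorem 4.2.6], while for $\ell_p^n$ this ratio must be at least $n^{|1/2-1/p|}$. The gap is nevertheless bounded.

**Theorem 6.3.** *Let $2\le p<\infty$. Let $\mathcal K_p^n=\{(t,x):t\ge\|x\|\}$, where the norm is either the $\ell_p$ norm on $\mathbb R^n$ or the Schatten $p$-norm on real $n\times n$ matrices. Then for all $n$,*
$$\gamma(\mathcal K_p^n)\le2+\min_{\lambda\ge1}\Big\{\lambda+\Big(1+\frac2\lambda\Big)^{p-1}\Big\}<p+9 .$$
*Moreover,*
$$\sup_n\gamma(\mathcal K_p^n)=(2+o(1))\frac p{\ln p}\qquad\text{as }p\to\infty .$$

The proof is in Appendix A. By Theorem 6.2(ii), the same bounds hold for $1<p<2$ with $p$ replaced by its conjugate exponent.

## 7. Conclusions.

In the model studied here, with continuous variables, uncertain costs multiply the worst-case guarantee of path policies by at most four. This holds whether the guarantee is stated through the symmetry of the sets or through the cone, and in both cases we have found the exact value. The quadratic dependence on asymmetry is needed for integer recourse.

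Our lower bounds are worst-case statements, and a particular instance may have a much smaller gap. We have not determined the complexity of computing $\gamma(\mathcal K)$ from a description of the cone.

## Appendix A. Proof of Theorem 6.3.

Let $q=p/(p-1)$, and let $\|\cdot\|_*$ be the dual norm. The functions $\varphi(x)=\|x\|^p/p$ and $\varphi^*(y)=\|y\|_*^q/q$ are differentiable and conjugate to each other. Put
$$f_w(h)=\varphi(w+h)-\varphi(w)-\langle\nabla\varphi(w),h\rangle .$$
Fix $\lambda\ge1$ and let $\mu=(1+2/\lambda)^{p-1}$.

### A.1 A reflection inequality.

**Lemma A.1.** *For all $w$ and $h$, we have $\lambda f_w(-h/\lambda)\le\mu f_w(h)$.*

*Proof.* Consider scalars first. The case $w=0$ is immediate. Otherwise, by scaling and a change of sign, we may take $w=1$. Write $f=f_1$.

For $h\ge0$, convexity gives $\lambda f(-h/\lambda)\le f(-h)$. Also $f(-h)\le f(h)$, because $f(0)=f'(0)=0$ and $f''(-t)\le f''(t)$ for $t\ge0$.

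For $h=-t\le0$, both sides vanish at $t=0$. It therefore suffices to compare their derivatives in $t$, that is, to show
$$(1+t/\lambda)^{p-1}-1\le\mu\big(1-\operatorname{sgn}(1-t)\,|1-t|^{p-1}\big).$$
If $t\le1$, the left side is at most $\mu t$ by convexity, and the right side is at least $\mu t$. If $t\ge1$, the inequality follows from $1+t/\lambda\le(1+2/\lambda)\max\{1,t-1\}$.

Summing or integrating the scalar inequality proves the lemma in $\ell_p$ and in $L_p$. The statement involves only the norm on the span of $w$ and $h$. Heinävaara [8, Theorem 1.4 and Corollary 1.5] proved that the real span of any two matrices, under the Schatten $p$-norm, is isometric to a subspace of a real $L_p$ space. So the lemma also holds for Schatten norms. □

### A.2 The upper bound.

Up to scaling, an interior point of the dual cone is $\pi=(1,-\bar y)$ with $\|\bar y\|_*<1$. Let $\bar x=\nabla\varphi^*(\bar y)$, and put
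$$\zeta=\|\bar y\|_*^q=\|\bar x\|^p=\langle\bar x,\bar y\rangle,\qquad\eta=(1-\zeta)/q>0 .$$
Let $D(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0$. Direct expansion gives
$$f_{\bar x}(x-\bar x)=D(x,\bar y),\qquad f_{\bar x}^*(y-\bar y)=D(\bar x,y),$$
$$D(x,y)=D(x,\bar y)+D(\bar x,y)-\langle x-\bar x,\ y-\bar y\rangle .$$
By Fenchel's inequality and Lemma A.1,
$$-\langle x-\bar x,\ y-\bar y\rangle\le\lambda f_{\bar x}\Big(-\frac{x-\bar x}\lambda\Big)+\lambda D(\bar x,y)\le\mu D(x,\bar y)+\lambda D(\bar x,y).$$
Therefore
$$D(x,y)\le(1+\mu)D(x,\bar y)+(1+\lambda)D(\bar x,y). \tag{A.1}$$

Now define
$$v=(1+\mu)\,(1,0)+\frac{1+\lambda}\eta\Big(\frac\zeta p+\frac1q,\ \bar x\Big).$$
Since $\zeta/p+1/q-\zeta=\eta$, we have $\pi^\top v=2+\lambda+\mu$.

Let $b=(1,x)$ and $\sigma=(1,-y)$ with $\|x\|=\|y\|_*=1$. Then
$$\sigma^\top b=D(x,y),\qquad\pi^\top b=\eta+D(x,\bar y),\qquad\sigma^\top v=1+\mu+\frac{1+\lambda}\eta D(\bar x,y).$$
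Multiplying the last two expressions and using (A.1) gives $\sigma^\top b\le(\sigma^\top v)(\pi^\top b)$.

This inequality is bilinear in $(\sigma,b)$, and such vectors generate the dual cone and the cone. Hence $v\succeq\mathcal B_\pi$, and Proposition 2.1 gives $g(\pi)\le2+\lambda+\mu$.

The choice $\lambda=p-1$ has $\mu<\exp(2)$, which yields $\gamma<p+9$. For large $p$, the choice $\lambda=2p/(\ln p-2\ln\ln p)$ has $\mu\le p/\ln^2p$. This yields $\gamma\le(2+o(1))p/\ln p$, uniformly in $n$.

### A.3 The lower bound.

Let $r=n^{-1/p}$, and let $e_i$ be the standard unit vectors. In the matrix case, read vectors as diagonal matrices. The points
$$b_i=(1,\ r(e-2e_i)),\qquad\sigma_i=(1,-e_i),\qquad i=1,\dots,n,$$
lie in the cone and its dual, respectively. They satisfy $\sigma_i^\top b_i=1+r$, and $\sigma_i^\top b_j=1-r$ for $i\ne j$. By (6.2) and the estimate $1-r\le(\ln n)/p$,
$$\gamma(\mathcal K_p^n)\ge\frac{n(1+r)}{2r+n(1-r)}\ge\frac{1+r}{2/n+(\ln n)/p}.$$
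For $n=\lceil p\rceil$, the right side is $(2-o(1))p/\ln p$. □
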